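# Load Balancing in the $L_p$ Norm with $k$ Batches: The Tournament Bound Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Jobs are to be assigned online to unrelated servers so that the $L_p$ norm of the loads is small. Awerbuch, Azar, Grove, Kao, Krishnan and Vitter proved an $\Omega(p)$ lower bound for this problem by making the servers play a knockout tournament. We show that the tournament, with suitably weighted rounds, is exactly the worst case. Suppose that the jobs arrive in at most $k$ batches, each seen in full before it is assigned. For all $k$ and $1<p<\infty$, the optimal deterministic competitive ratio, with no limit on the number of servers or on running time, is the norm of an explicit $k\times k$ matrix. For large $p$ it is $(1+o(1))(1-2^{-k/p})\,p/\ln 2$. The greedy algorithm, known to be optimal when $k$ is unbounded, is not optimal for any finite $k\ge3$. The tournament also gives the exact deterministic ratio for every cost $\sum_i f(\ell_i)$ with $f$ convex, nonnegative and zero at zero. For such costs the greedy algorithm can miss the optimal ratio by an arbitrarily large factor, even when jobs arrive one at a time. Finally, we find the exact ratio for divisible jobs for every $k$, and for randomized algorithms when $k=2$ and $p\ge2$.*

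## 1 Introduction

In online load balancing there are $n$ servers and a sequence of jobs. A job comes with a set of *permissible* servers and a nonnegative load for each of them. It must be placed on one of these servers for good. Let $\ell=(\ell_1,\dots,\ell_n)$ be the final loads. An algorithm is *$C$-competitive in the $L_p$ norm* if $|\ell|_p\le C|\ell^*|_p$ for every input and for the loads $\ell^*$ of every offline assignment.

Awerbuch et al. [1] showed that the greedy algorithm is $O(p)$-competitive, and $(1+\sqrt2)$-competitive for $p=2$. For jobs of equal load they located its ratio within a factor of 2 of a matrix norm. Their $\Omega(p)$ lower bound is a knockout tournament, related to the construction of Azar, Naor and Rom [3] for the maximum load. Caragiannis [7] proved that the greedy ratio is exactly $1/(2^{1/p}-1)$ and that no deterministic algorithm does better; see also [8] for $p=2$. Randomization lowers the constant [7, 6, 14]. When jobs may be divided among servers, ratio $p$ is achievable [12], and Borst and Kashaev [6] give a matching lower bound for $p=2$. More general convex costs are treated in [2], and greedy assignment under general latency functions in [5].

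The tournament of [1] releases its jobs in rounds, and seeing a whole round at once does not help the algorithm. How much can the algorithm gain when there are only a few rounds? We let the jobs arrive in at most $k$ *batches*. The algorithm sees a batch and assigns all of it before the next batch appears. Thus $k=1$ is the offline problem, and unbounded $k$ is the problem of [1]. Feng and Niazadeh [11] found the exact ratio for fractional matching in this arrival model. We know of no corresponding result for load balancing.

Let GREEDY assign each batch so as to minimize the resulting cost. The known arguments bound its ratio by

$$\min\Big\{k^{1-1/p},\ \frac1{2^{1/p}-1}\Big\}. \tag{1}$$

Unless we say otherwise, algorithms are deterministic, jobs are indivisible, and $1<p<\infty$. Running time is not restricted, since the case $k=1$ is already NP-hard. Put

$$m_t=2^{k-1-t}\quad(1\le t<k),\qquad m_k=1.$$

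Let $G_k$ be the $k\times k$ matrix with $G_k(t,s)=(m_t/m_s)^{1/p}$ for $s<t$, with $G_k(k,k)=1$, and with all other entries zero. We write $\|G_k\|_p$ for its operator norm in $L_p$.

**Theorem 1.1** *The optimal deterministic competitive ratio in the $L_p$ norm for at most $k$ batches is $\|G_k\|_p$. The upper bound holds for any number of servers. The lower bound holds with $2^{k-1}$ servers, even if every job has at most two permissible servers and the same load on both.*

For every finite $k\ge3$ this is strictly below the ratio of GREEDY, and hence below (1). For $p=2$ the first three values are $1$, $\sqrt2$ and $(1+\sqrt5)/2$. Table 1 lists the squared ratios.

| $k$ | 1 | 2 | 3 | 4 | unbounded |
|---|---|---|---|---|---|
| bound (1) | 1 | 2 | 3 | 4 | 5.83 |
| optimal, indivisible jobs | 1 | 2 | 2.62 | 3.08 | 5.83 |
| optimal, divisible jobs | 1 | 4/3 | 25/16 | 1.74 | 4 |

Table 1: Competitive ratios for the sum of the squares of the loads. Decimals are rounded. The last column was known [1, 7, 6].

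Theorem 1.1 is a case of a more general fact. Throughout the paper, $f,g:[0,\infty)\to[0,\infty)$ satisfy $f(0)=g(0)=0$, and $f$ is convex. Call an algorithm *$(f,g)$-competitive* if it always achieves $\sum_i f(\ell_i)\le\sum_i g(\ell_i^*)$. The choice $g=Rf$ expresses ratio $R$ for the cost $\sum_i f(\ell_i)$. Other choices express resource augmentation.

**Theorem 1.2** *There is a deterministic algorithm that is $(f,g)$-competitive for any number of servers and at most $k$ batches if and only if*

$$\sum_{t=1}^{k-1}m_t f(y_{t-1})+f(y_k)\ \le\ \sum_{t=1}^k m_t\,g(w_t) \tag{$T_k$}$$

*for all $w_1,\dots,w_k\ge0$, where $y_t=w_1+\dots+w_t$ and $y_0=0$. When arbitrarily many jobs arrive one at a time, such an algorithm exists if and only if $(T_k)$ holds for every $k$.*

Necessity comes from the tournament of [1] with unequal loads, a device already present in lower bounds such as those of [7, 8]. The main contribution is sufficiency: no other input, however its loads vary from server to server, is harder.

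Our algorithm lets each server charge a fee for new load. In this it resembles primal-dual pricing, especially the work of Huang and Kim [13], who characterize optimal prices for convex production costs by a differential equation. Our analysis is a backward recursion of the kind used for sharp martingale inequalities; see Cox [10] for Doob's inequality with finitely many steps. A universal optimality theorem of a different kind, for water-filling with divisible jobs whose size does not depend on the server, is due to Banerjee, Deo-Campo Vuong and Kleinberg [4].

In Section 2 we give the algorithm, and in Section 3 the lower bound. In Section 4 we specialize to the $L_p$ norm and compare the result with GREEDY. Section 5 treats divisible jobs and randomized algorithms.

## 2 Upper Bound

We first compute what a tournament can gain from a server with a given load. The algorithm will keep enough credit on each server to cover that amount.

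### 2.1 The Value of a Server

For a number $\ell\ge0$ define

$$V_1(\ell)=\sup_{w\ge0}\big[f(\ell+w)-g(w)\big],\qquad V_{r+1}(\ell)=\tfrac12 f(\ell)+\tfrac12\sup_{w\ge0}\big[V_r(\ell+w)-g(w)\big]. \tag{2}$$

The value $+\infty$ is allowed. The second formula describes a match between two servers of load $\ell$. One receives a job of load $w$ and plays on. The other retires, and takes that job in the offline assignment.

**Lemma 2.1** *Each $V_r$ is convex, and $V_1\le V_2\le\cdots$. Inequality $(T_k)$ holds for all $w$ if and only if $V_k(0)\le0$.*

*Proof:* Convexity follows by induction, because a supremum of convex functions is convex. For every $w\ge0$,

$$V_2(\ell)\ge\tfrac12f(\ell)+\tfrac12\big[f(\ell+2w)-2g(w)\big]\ge f(\ell+w)-g(w).$$

Hence $V_2\ge V_1$. The map from $V_r$ to $V_{r+1}$ is monotone, so $V_{r+1}\ge V_r$ for all $r$. Unrolling (2) gives

$$2^{k-1}V_k(0)=\sup_{w_1,\dots,w_k\ge0}\Big[\sum_{t<k}m_t\big(f(y_{t-1})-g(w_t)\big)+f(y_k)-g(w_k)\Big],$$

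which proves the last claim. □

### 2.2 The Fees

A server with *credit* $c\ge0$ charges the following fee for an additional load $a\ge0$:

$$\psi_c(a)=\inf\Big\{\frac ax\,\big(c+g(x)\big):\ x\ge a,\ x>0\Big\}.$$

**Lemma 2.2**

*(a) We have $\psi_c(0)=0$ and $\psi_c(a)\le c+g(a)$, and $\psi_c(a)$ is nondecreasing in $c$.*

*(b) We have $\psi_c(a)+\psi_c(b)\le\psi_c(a+b)$.*

*(c) If $h$ is convex, $h(0)\le0$, and $h(x)\le c+g(x)$ for all $x\ge0$, then $h\le\psi_c$.*

*Proof:* Part (a) is immediate. For $a>0$, the quotient $\psi_c(a)/a$ is an infimum over a set that shrinks as $a$ grows. It is therefore nondecreasing, which gives (b). For (c), let $x\ge a$ and $x>0$. By convexity, $h(a)\le\frac ax h(x)\le\frac ax(c+g(x))$. □

### 2.3 The Credit Assignment

The algorithm, which we call CREDIT, starts every server with load $\ell_i=0$ and credit $c_i=0$. Each way of assigning a batch adds some vector $(a_1,\dots,a_n)$ to the loads. CREDIT chooses an assignment that minimizes the total fee $\sum_i\psi_{c_i}(a_i)$. Each server then keeps the part of its fee that exceeds its increase in cost:

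$$c_i\leftarrow c_i+\psi_{c_i}(a_i)-\big(f(\ell_i+a_i)-f(\ell_i)\big),\qquad \ell_i\leftarrow\ell_i+a_i .$$

Thus $f(\ell_i)+c_i$ is always the total fee that server $i$ has collected. The algorithm uses $f$ and $g$, but not $k$.

**Lemma 2.3** *Suppose that a server has load $\ell$ and credit $c\ge0$, with $f(\ell)+c\ge V_r(\ell)$. Let it receive any load $a\ge0$, and let $\ell'$ and $c'$ be its new load and credit. Then $c'\ge c$. If $r\ge2$, then also $f(\ell')+c'\ge V_{r-1}(\ell')$.*

*Proof:* Since $V_r\ge V_1$, we have

$$f(\ell+x)-f(\ell)\le c+g(x)\qquad\text{for all }x\ge0. \tag{3}$$

The left side is convex in $x$ and vanishes at $0$. Lemma 2.2(c) gives $f(\ell+a)-f(\ell)\le\psi_c(a)$, that is, $c'\ge c$.

Now let $r\ge2$, and put $h(x)=V_{r-1}(\ell+x)-f(\ell)-c$. By Lemma 2.1, $h$ is convex and $h(0)\le0$. By (2),

$$2\big(f(\ell)+c\big)\ge2V_r(\ell)\ge f(\ell)+V_{r-1}(\ell+x)-g(x),$$

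which says that $h(x)\le c+g(x)$. Lemma 2.2(c) now gives

$$V_{r-1}(\ell+a)\le f(\ell)+c+\psi_c(a)=f(\ell')+c'. \qquad\square$$

**Theorem 2.1** *If $(T_k)$ holds for all $w$, then* CREDIT *is $(f,g)$-competitive on inputs with at most $k$ batches.*

*Proof:* By Lemma 2.1, every server initially satisfies the hypothesis of Lemma 2.3 with $r=k$. Applying that lemma batch by batch, we see that no credit ever decreases.

Let $a_i(t)$ and $a_i^*(t)$ be the loads that CREDIT and an offline assignment put on server $i$ in batch $t$. Let $c_i(t)$ be the credit after batch $t$, and let $c_i$ be the final credit. Then

$$
\begin{aligned}
\sum_i\big(f(\ell_i)+c_i\big)&=\sum_t\sum_i\psi_{c_i(t-1)}\big(a_i(t)\big)\\
&\le\sum_t\sum_i\psi_{c_i(t-1)}\big(a_i^*(t)\big)\\
&\le\sum_i\psi_{c_i}(\ell_i^*)\ \le\ \sum_i\big(c_i+g(\ell_i^*)\big).
\end{aligned}
$$

The first inequality holds by the choice that CREDIT makes. The second uses $c_i(t-1)\le c_i$ and Lemma 2.2(a) and (b). The third is Lemma 2.2(a). The credits cancel. □

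**Remark 2.1** *The proof needs only that each batch offers a finite set of nonnegative load vectors. It therefore covers routing, where a job loads all the edges of a path. Each server may also have its own pair $(f_i,g_i)$ satisfying $(T_k)$.*

**Example 2.1** Let $f(x)=x^p$ and $g(x)=Rx^p$, and put $\tau=(c/((p-1)R))^{1/p}$. Then

$$\psi_c(a)=\begin{cases}pR\tau^{p-1}a&\text{if }a\le\tau,\\ c+Ra^p&\text{if }a\ge\tau.\end{cases}$$

Take $p=2$ and $R=(3+\sqrt5)/2$, the value for three batches. Suppose that the first batch puts load 1 on server $A$, whose credit becomes $R-1$. Let the second batch be one job, with load 1 on $A$ and load $b$ on an empty server. GREEDY prefers the empty server when $b^2<3$. CREDIT prefers it only when $b^2<2-1/R\approx1.62$. □

## 3 Lower Bound

Fix $w_1,\dots,w_k\ge0$ and any deterministic algorithm. Take $2^{k-1}$ servers, all of them initially *active*.

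Before batch $t<k$ there are $2m_t$ active servers, each with load $y_{t-1}$. Split them into $m_t$ pairs. The batch has one job for each pair, permissible on that pair only, with load $w_t$ on either member. The server that receives the job remains active. The other retires with load $y_{t-1}$. Before batch $k$ a single active server is left, and the last batch is one job of load $w_k$ that is permissible only there.

Whatever the algorithm does, $\sum_i f(\ell_i)$ equals the left side of $(T_k)$. Offline, give each job of a batch $t<k$ to the retiring member of its pair, and give the last job to the last server. Every server gets exactly one job, so $\sum_i g(\ell_i^*)$ equals the right side of $(T_k)$. Hence $(T_k)$ is necessary.

The same is true if these jobs are presented one at a time. Conversely, if $(T_k)$ holds for all $k$, then CREDIT is $(f,g)$-competitive on every finite input, because it does not depend on $k$. This completes the proof of Theorem 1.2.

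## 4 The $L_p$ Norm and the Greedy Algorithm

### 4.1 The Matrix Norm

Take $f(x)=x^p$ and $g(x)=C^px^p$, and let $X$ have coordinates $m_t^{1/p}w_t$. Coordinate $t$ of $G_kX$ is $m_t^{1/p}y_{t-1}$ for $t<k$, and coordinate $k$ is $y_k$. So $(T_k)$ says that $|G_kX|_p\le C|X|_p$ for all $X\ge0$. Since $G_k$ is nonnegative, this is equivalent to $C\ge\|G_k\|_p$. Theorem 1.1 follows.

**Example 4.1** With $\alpha=2^{-1/p}$,

$$G_4=\begin{pmatrix}0&0&0&0\\ \alpha&0&0&0\\ \alpha^2&\alpha&0&0\\ \alpha^2&\alpha&1&1\end{pmatrix}.$$

For $p=2$ the squared ratio is the largest eigenvalue of $G_kG_k^{\mathrm T}$. For $k=2,3,4$ this is the largest root of $z-2$, of $z^2-3z+1$, and of $2z^3-8z^2+6z-1$, respectively. □

For completeness we check that the standard arguments, including that of [7], apply to batches.

**Lemma 4.1** *On $k$ batches, the ratio of* GREEDY *is at most (1).*

*Proof:* Let $\ell(t)$ be its load vector after batch $t$. Then $|\ell(t)|_p\le|\ell(t-1)+a^*(t)|_p$. The triangle inequality and Hölder's inequality give

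$$|\ell|_p\le\sum_t|a^*(t)|_p\le k^{1-1/p}\Big(\sum_t|a^*(t)|_p^p\Big)^{1/p}\le k^{1-1/p}|\ell^*|_p .$$

Also, by the convexity of $x^p$,

$$|\ell|_p^p\le\sum_t\sum_i\big[(\ell_i+a_i^*(t))^p-\ell_i^p\big]\le|\ell+\ell^*|_p^p-|\ell|_p^p .$$

Hence $2^{1/p}|\ell|_p\le|\ell|_p+|\ell^*|_p$. □

**Theorem 4.1** *We have $\|G_k\|_p=\Theta(\min\{k,p\})$. For fixed $p$ the norm tends to $1/(2^{1/p}-1)$ as $k\to\infty$. As $p\to\infty$, uniformly in $k$,*

$$\|G_k\|_p=\Big(1+O\Big(\frac{\log p}p\Big)\Big)\big(1-2^{-k/p}\big)\frac p{\ln2}.$$

*Proof:* Let $S_d=\sum_{j=1}^d2^{-j/p}=(1-2^{-d/p})/(2^{1/p}-1)$. We claim that

$$d^{-1/p}S_d\le\|G_k\|_p\le2^{2/p}S_k\qquad(1\le d\le k).$$

The entries of $G_k$ with $t-s=j-1$ are at most $2^{(2-j)/p}$. Summing the norms of these $k$ diagonals gives the upper bound. In the last row, the $j$th entry from the right is at least $2^{-j/p}$. Applying $G_k$ to the indicator of the last $d$ coordinates gives the lower bound.

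The first assertion follows with $d=\min\{k,\lceil p\rceil\}$, and the third with $d=\min\{k,\lceil p^2\rceil\}$. For the second, row $t<k$ has sum $S_{t-1}$, so the all-ones vector gives $\liminf_k\|G_k\|_p\ge1/(2^{1/p}-1)$. Theorem 1.1 and Lemma 4.1 give the matching upper bound. □

### 4.2 Greedy Is Not Optimal

**Theorem 4.2** *In the $L_p$ norm,* GREEDY *is optimal for $k\le2$. For every finite $k\ge3$ its ratio exceeds $\|G_k\|_p$, however it breaks ties.*

*Proof:* For $k\le2$ we have $\|G_k\|_p=k^{1-1/p}$, and Lemma 4.1 applies.

Let $k\ge3$, and choose $w_1,\dots,w_k$ to maximize the quotient of the two sides of $(T_k)$ with $f(x)=g(x)=x^p$. Every $w_t$ is positive, because raising a zero coordinate increases the left side to first order and the right side only to order $p>1$. The left side depends on $w_{k-1}$ and $w_k$ only through their sum, so strict convexity of the right side forces $w_{k-1}=w_k$. Call this common value $w$, and let $y=y_{k-2}>0$.

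Run the first $k-2$ batches of the tournament within each half of the servers separately. Multiply the loads by $\alpha$ in one half and by $\beta$ in the other, where $\alpha^p+\beta^p=2$. This changes neither the total cost of the retired servers nor the offline cost of these jobs. Two active servers remain: $A$, with load $v=\alpha y$, and $B$, with load $(2y^p-v^p)^{1/p}$.

Batch $k-1$ is one job. It has load $w$ on $A$, and on $B$ a load slightly below the one that would make GREEDY indifferent. GREEDY uses $B$, whose load becomes arbitrarily close to

$$z(v)=\big(2y^p-2v^p+(v+w)^p\big)^{1/p}.$$

Batch $k$ is one job of load $w$, permissible only on $B$. Offline, these two jobs go to $A$ and $B$ respectively, so the offline cost is the same as in Section 3.

The cost of GREEDY on $A$ and $B$ is arbitrarily close to $H(v)=v^p+(z(v)+w)^p$. In the original tournament these two servers cost $H(y)$. We have

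$$\frac{H'(y)}p=y^{p-1}+(y+2w)^{p-1}-2\Big(\frac{y(y+2w)}{y+w}\Big)^{p-1}.$$

Put $\mu=\sqrt{y(y+2w)}<y+w$. The first two terms sum to at least $2\mu^{p-1}$, and the subtracted term is less than $2\mu^{p-1}$. So $H'(y)>0$, and any $v$ slightly above $y$ gives a ratio above $\|G_k\|_p$. □

**Example 4.2** The gap need not vanish for large $p$. Let $k=p$ be a large integer. By Theorem 4.1 the optimal ratio is $(1+o(1))p/(2\ln2)<0.73p$.

Put $b_0=0$ and $b_t^p=(b_{t-1}+1)^p-b_{t-1}^p$. Batch $t$ is one job, with load $1+\varepsilon$ on server $t-1$ and load $b_t$ on server $t$. GREEDY always uses server $t$, while the offline norm is at most $(1+\varepsilon)p^{1/p}$. Since $b_{t-1}+1\le t\le p$,

$$b_t\ge(b_{t-1}+1)\big(1-e^{-p/t}\big)^{1/p}\ge b_{t-1}+1-\frac{t}{p(e^{p/t}-1)}\ge b_{t-1}+1-\frac{t^2}{(e-1)p^2}.$$

The ratio of GREEDY is therefore at least $\big(1-\frac1{3(e-1)}-o(1)\big)p>0.80p$. □

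For other convex costs the gap is unbounded, and batches are not needed to exhibit it.

**Theorem 4.3** *For every $K$ there is a convex cost $f$ such that, when jobs arrive one at a time, the optimal ratio for $\sum_i f(\ell_i)$ is finite and the ratio of* GREEDY *is more than $K$ times as large.*

*Proof:* Let $h$ be a large integer and $L=h^2$. Let $f(x)=2^x-1$ on $[0,L]$, continued along its tangent at $L$. Then $x/2\le f(x)\le2^Lx$ for all $x$, and $f(x)\le2^{L/2}x$ for $x\le L/2$.

For $t=1,\dots,L-1$, let job $t$ have load 2 on server $t-1$ and load $t$ on server $t$. Since $f(t+1)-f(t-1)=3\cdot2^{t-1}>f(t)$, GREEDY always uses server $t$. It pays at least $f(L-1)$, and the offline cost is at most $3L$. Its ratio is $\Omega(2^L/L)$.

Now consider any tournament from Section 3, and let $Q=\sum_t m_tf(w_t)$. Its total load is at most $2Q$. So the servers with final load at most $L/2$ cost at most $2^{L/2+1}Q$ together.

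Call a job *large* if its load exceeds $h/4$. Call it *buried* if its server later receives at least $h$ more jobs. On any server, the jobs that are neither large nor buried have total load at most $L/4$. Thus large and buried jobs make up at least half of any final load above $L/2$.

Since $f(x)/x$ is nondecreasing, the large jobs have total load at most $Q\,(h/4)/f(h/4)$. Batch $t$ has $m_{t+h}\le2^{1-h}m_t$ buried jobs if $t+h\le k$, and none otherwise. So the buried jobs have total load at most $2^{2-h}Q$. The left side of $(T_k)$ is therefore at most

$$2^{L/2+1}Q+2^{L+1}\Big(\frac{h/4}{2^{h/4}-1}+2^{2-h}\Big)Q=O\big(h\,2^{L-h/4}\big)\,Q,$$

for every $k$. By Theorem 1.2 the optimal ratio is $O(h\,2^{L-h/4})$. The two ratios differ by a factor $\Omega(2^{h/4}/h^3)$. □

## 5 Generalized Assignments

### 5.1 Divisible Jobs

We now allow both the online and the offline assignment to split a job among its permissible servers. A fraction of a job creates the same fraction of its load. The tournament gives way to a chain of nested sets of servers, as in [3, 1].

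**Theorem 5.1** *For divisible jobs, there is an algorithm that is $(f,g)$-competitive for any number of servers and at most $k$ batches if and only if*

$$\sum_{t=1}^k\lambda_t\,f\Big(\sum_{s\le t}\frac{\lambda_sx_s}{\Lambda_s}\Big)\le\sum_{t=1}^k\lambda_t\,g(x_t) \tag{4}$$

*for all $\lambda_t>0$ and $x_t\ge0$, where $\Lambda_s=\lambda_s+\dots+\lambda_k$.*

*Proof of necessity:* Suppose that (4) fails. By continuity in $\lambda$ and scaling, we may take the $\lambda_t$ to be integers. Start with $\Lambda_1$ active servers. Batch $t$ has $\lambda_t$ jobs, each with load $x_t$ and permissible on all $\Lambda_t$ active servers. After the batch, a uniformly random set of $\lambda_t$ active servers retires. Giving one job to each of them costs the right side of (4).

Choose uniformly one of the servers that retire after batch $t$. For $s\le t$, conditional on everything up to the assignment of batch $s$, this server is uniform among the $\Lambda_s$ servers then active. Its expected load from batch $s$ is therefore $\lambda_sx_s/\Lambda_s$. By Jensen's inequality, the expected online cost is at least the left side of (4). □

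For sufficiency we use credits again. Put $W_1=V_1$ and

$$W_{r+1}(\ell)=\sup_{0<q<1,\ x\ge0}\Big[q\,W_r\big(\ell+(1-q)x\big)+(1-q)\Big(f\big(\ell+(1-q)x\big)-g(x)\Big)\Big]. \tag{5}$$

These functions are convex. Taking $x=0$ and $q\to1$ shows that $W_{r+1}\ge W_r$. Unrolling (5), with $q=\Lambda_{t+1}/\Lambda_t$ in step $t$, shows that (4) is equivalent to $W_k(0)\le0$.

Consider a server with load $\ell$ and credit $c$ such that $f(\ell)+c\ge W_r(\ell)$. Write $\Delta(a)=f(\ell+a)-f(\ell)$. As in (3), we have $\Delta(x)\le c+g(x)$ for all $x$. For an additional load $a\ge0$, the server quotes the unit price

$$\pi(a)=\inf_{x>a}\frac{c+g(x)-\Delta(a)}{x-a}=\inf_{x>a}\Big[\frac{c+g(x)-\Delta(x)}{x-a}+\frac{\Delta(x)-\Delta(a)}{x-a}\Big].$$

For fixed $x$, both terms in the bracket are nonnegative, continuous and nondecreasing in $a<x$. Hence $\pi$ is finite, nondecreasing and right-continuous. It is also at least the right derivative of $\Delta$. Write $\pi(a-)$ for its left limit, with $\pi(0-)=\pi(0)$.

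**Lemma 5.1** *Let $a\ge0$ and $\pi(a-)\le u\le\pi(a)$, and put $c'=c+ua-\Delta(a)$. Then:*

*(a) $c'\ge c$;*

*(b) $ux\le c'+g(x)$ for all $x\ge0$;*

*(c) if $r\ge2$, then $f(\ell+a)+c'\ge W_{r-1}(\ell+a)$.*

*Proof:* The price $u$ bounds the right derivative of $\Delta$ on $[0,a)$. Therefore

$$\Delta(a)-\Delta(x)\le u(a-x)\qquad(0\le x\le a). \tag{6}$$

Setting $x=0$ gives (a).

Part (b) says that $u(x-a)\le c+g(x)-\Delta(a)$. For $x>a$ this follows from $u\le\pi(a)$. For $x\le a$ it follows from (6) and $\Delta(x)\le c+g(x)$.

For (c), put $h(b)=W_{r-1}(\ell+b)-f(\ell)-c$. We must show that $h(a)\le ua$. For $a=0$ this holds because $W_{r-1}\le W_r$. For $0<b<x$, take $q=1-b/x$ in the definition of $W_r(\ell)$. This gives

$$q\,h(b)\le(1-q)\big(c+g(x)-\Delta(b)\big).$$

Since $(1-q)/q=b/(x-b)$, we obtain $h(b)\le b\,\pi(b)$. In particular the convex function $h$ is finite, and hence continuous, on $(0,\infty)$. For $a>0$, letting $b$ increase to $a$ gives $h(a)\le a\,\pi(a-)\le ua$. □

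*Proof of sufficiency in Theorem 5.1:* The load vectors that a batch can add form a polytope $P$. The algorithm chooses $a\in P$ to minimize the convex function $\sum_i\int_0^{a_i}\pi_i$, where $\pi_i$ is the current price function of server $i$. Extend $\pi_i$ to negative arguments by the constant $\pi_i(0)$. The optimality condition for a finite convex function then provides a subgradient $u$ with

$$\pi_i(a_i-)\le u_i\le\pi_i(a_i),\qquad u\cdot a\le u\cdot a^*\quad\text{for all }a^*\in P.$$

Server $i$ collects the fee $u_ia_i$ and updates its credit as in Lemma 5.1.

Since $W_k(0)\le0$, part (c) shows inductively that the lemma applies in every batch. Parts (a) and (b) then give

$$\sum_i\big(f(\ell_i)+c_i\big)=\sum_t u(t)\cdot a(t)\le\sum_t u(t)\cdot a^*(t)\le\sum_i\ell_i^*\max_t u_i(t)\le\sum_i\big(c_i+g(\ell_i^*)\big).$$

The credits cancel. □

In the $L_p$ norm, the optimal ratio for divisible jobs is thus the least $\sigma_k$ for which (4) holds with $f(x)=x^p$ and $g(x)=\sigma_k^px^p$. This is the best constant in the $k$-term case of Copson's weighted Hardy inequality [9], whose best constant over all $k$ is $p$. With equal weights $\lambda_t$, the matrix in (4) is the matrix $G$ of [1] with its indices reversed.

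**Example 5.1** Let $f(x)=x^2$ and $g(x)=Rx^2$ with $R>1$. Maximizing over $x$ in (5) gives $W_r(\ell)=\gamma_r\ell^2$, where $\gamma_1=R/(R-1)$ and

$$\frac1{\gamma_{r+1}}=\inf_{0<q<1}\Big[\frac1{1+q(\gamma_r-1)}-\frac{1-q}R\Big],$$

as long as the infimum is positive. The value $R=\sigma_k^2$ is the one for which the infimum first equals zero at $r=k-1$. For $k=2$ this gives $R=4/3$, with $\gamma_1=4$. For $k=3$ it gives $R=25/16$, with $\gamma_1=25/9$ and $\gamma_2=5$. The entry for $k=4$ in Table 1 is a numerical solution. □

### 5.2 Randomized Algorithms

We return to indivisible jobs. A randomized algorithm is $C$-competitive if $\mathbf E|\ell|_p^p\le C^p|\ell^*|_p^p$ on every input fixed in advance.

**Remark 5.1** *The optimal randomized ratio for $k$ batches lies between $\sigma_k$ and $\|G_k\|_p$, and $\sigma_k\ge\frac12\|G_k\|_p$.*

Indeed, the input in the necessity proof of Theorem 5.1 does not depend on the algorithm, and its offline assignment divides no job. For the last inequality, take $\lambda_t=m_t$ and $x_t=w_t$ in (4), so that $\lambda_t/\Lambda_t\ge1/2$.

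For two batches we can be exact. We use the minimax theorem together with a sample from the distribution of the offline solution. This is the posterior matching idea of Kesselheim, Molinaro, Patton and Singla [15].

**Lemma 5.2** *Let $p\ge2$. Let $X,Z\ge0$ be random variables with finite support, and let $X'$ be a copy of $X$ independent of $(X,Z)$. Then*

$$\mathbf E(X'+Z)^p\le\big(2^{p-2}+\tfrac12\big)\,\mathbf E(X+Z)^p .$$

*Proof:* Regard $X'$ as part of an independent copy $(X',Z')$. When $S=X+Z>0$, replace $(X,Z)$ by $(S,0)$ with probability $X/S$, and by $(0,S)$ otherwise. Do the same independently to the copy. The right side is unchanged, and by Jensen's inequality the left side does not decrease. So we may assume that $XZ=0$.

Let $s=\Pr[X>0]$. The cases $s=0$ and $s=1$ are trivial. Otherwise put $x^p=\mathbf E[X^p\mid X>0]$ and $z^p=\mathbf E[Z^p\mid X=0]$, and let

$$M=\mathbf E(X+Z)^p=sx^p+(1-s)z^p.$$

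Conditioning on the signs of $X$ and $X'$ and using Minkowski's inequality, we get

$$
\begin{aligned}
\mathbf E(X'+Z)^p&\le s^2x^p+(1-s)^2z^p+s(1-s)(x+z)^p\\
&=M+s(1-s)\big[(x+z)^p-x^p-z^p\big].
\end{aligned}
$$

Let $Q=(x^{p/2}+z^{p/2})^2$. Since $p\ge2$, we have $(x+z)^p\le2^{p-2}Q$. The Cauchy–Schwarz inequality gives both $x^p+z^p\ge Q/2$ and $s(1-s)Q\le M$. The last line is therefore at most $M+(2^{p-2}-\frac12)M$. □

**Theorem 5.2** *For two batches and $p\ge2$, the optimal randomized competitive ratio is $(2^{p-2}+\frac12)^{1/p}$.*

*Proof:* Let $R=2^{p-2}+\frac12$. For the lower bound, present a unit job permissible on two servers. Follow it with a unit job permissible on just one of them, chosen at random. Every algorithm has $\mathbf E|\ell|_p^p=(2^p+2)/2=2R$, while the offline cost is 2.

For the upper bound, let $P$ be the finite set of load vectors of the first batch. Consider the game in which the algorithm chooses $a\in P$, the adversary chooses $a^*\in P$ and a vector $z\ge0$, and the algorithm pays

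$$|a+z|_p^p-R\,|a^*+z|_p^p .$$

Against a finitely supported distribution on $(a^*,z)$, let $a$ be an independent copy of $a^*$. Lemma 5.2, applied to each server, shows that the expected payment is at most zero. By the minimax theorem, for any finite set of pairs $(a^*,z)$, some distribution on $P$ has expected payment at most zero against each of them. The distributions on $P$ form a compact set, so one of them works against all pairs.

The algorithm assigns the first batch according to this distribution, and assigns the second batch greedily. Let $a^*$ and $z$ be the offline load vectors of the two batches. Then

$$\mathbf E|\ell|_p^p\le\mathbf E|a+z|_p^p\le R\,|\ell^*|_p^p. \qquad\square$$

## 6 Conclusions

We have shown that the weighted knockout tournament determines exactly what a deterministic algorithm can achieve on arbitrarily many unrelated servers. This holds for every number of batches and for every nonnegative convex server cost that vanishes at zero. In the $L_p$ norm the optimal ratio is $\|G_k\|_p$, and for finite $k\ge3$ it takes an algorithm other than GREEDY to attain it. For divisible jobs the optimal ratio is the $k$-term Copson constant. With two batches, the optimal ratios for the sum of squares are $2$ for deterministic algorithms, $3/2$ for randomized algorithms, and $4/3$ for divisible jobs.

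Two questions remain. For $k\ge3$ we have determined the randomized ratio only within a factor of 2. Also, CREDIT must be given its target ratio, and we do not know whether one algorithm can be $\|G_k\|_p$-competitive for all $k$ at once.
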